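# Unlabeled data and the universal consistency of nearest neighbor classification with Fermat distances

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $k$ nearest neighbor classification under the sample Fermat distance, a shortest-path distance through $N$ data points in which an edge of length $r$ costs $r^p$. Only $n$ of the points are labeled. We ask whether this semi-supervised rule retains the universal consistency of its Euclidean counterpart. We prove that in every dimension $d\ge2$ and for every $1<p<\infty$ it does not, whatever the sequence $k_n$. Choosing $k$ from the data restores universal consistency if and only if $N=O(n)$. With more unlabeled data, on a generic noiseless problem, even the best $k$ does no better than a constant classifier along a subsequence. When $k$ may depend on the query, we determine the critical exponent of the amount of unlabeled data. It is $\max\{1,p/(d(p-1))\}$ over all distributions and $p/(p-1)$ over bounded densities. Finally, we give a simple modification that is universally consistent for any amount of unlabeled data.

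## 1 Introduction

Density-based distances are a standard way to bring unlabeled data into a learning algorithm, see Bousquet et al. (2004), Sajama and Orlitsky (2005) and Bijral et al. (2011). A widely used example is the Fermat distance, also called the power-weighted shortest-path distance. It favors paths through densely sampled regions, and it is commonly substituted for the Euclidean distance in the $k$ nearest neighbor (kNN) rule. Euclidean kNN converges to the Bayes risk for every distribution (Stone, 1977). The substitution thus raises two questions: (i) does this guarantee survive? and (ii) if not, for what amounts of unlabeled data can it be recovered by tuning $k$?

The existing theory of density-based distances concerns regular distributions. Hwang et al. (2016), Groisman et al. (2022) and Little et al. (2022) studied the convergence of the rescaled Fermat distance when the density is continuous and bounded away from zero on a manifold. Azizyan et al. (2013) and Tan and Zang (2026) studied semi-supervised prediction with density-based distances under structural assumptions. These works leave open what happens when the assumptions fail.

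Distribution-free results are available for a *fixed* metric. Building on Preiss (1979), Cérou and Guyader (2006) showed that kNN can be inconsistent in infinite dimension. Collins et al. (2020) related its consistency to the Nagata dimension of the space. Neither the theorems nor the counterexamples apply directly to the Fermat distance, which changes with the sample and is generated by the very distribution being learned. To our knowledge, both questions have remained open.

In this paper we answer the first question in the negative and give thresholds for the second. Let $d\ge2$, $1<p<\infty$ and

$$\alpha=\frac{p}{d(p-1)}.$$

With $n$ labeled points among $N$, our results are as follows.

| Choice of $k$ | Distributions | Consistency is attainable | Consistency is unattainable |
|---|---|---|---|
| fixed in advance | all | never | every $N$ |
| from the data | all | $N=O(n)$ | $N/n$ unbounded |
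| per query | all | $N=O(n)$, or $N\le n^a$ with $a<\alpha$ | $N/n\to\infty$ and $N\ge n^a$ with $a>\alpha$ |
| per query | bounded density | $N\le n^a$ with $a<d\alpha$ | $N\ge n^a$ with $a>d\alpha$ |

Thus additional unlabeled data can destroy consistency. Nadler et al. (2009) found a degeneracy of Laplacian regularization with a fixed labeled set and infinitely many unlabeled points. Here the number of labels also tends to infinity.

The failure has a simple cause. Under the Fermat distance, a small island surrounded by an empty moat is closer to the *entire* surrounding sea than to the next island. A sea of negligible mass can therefore decide the vote on every island. Small sets that dominate most neighborhoods also drive the fixed-metric counterexamples cited above. We show that the sample itself creates this geometry, already in the plane, and for all $k$ at once.

Section 2 defines the rules. Section 3 treats a value of $k$ common to all queries. Section 4 treats query-dependent $k$ and gives the modified rule. Three auxiliary lemmas are proved in the supplementary material.

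## 2 Semi-supervised classification with Fermat distances

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\ldots$ be independent with law $P$ on $\mathbb R^d\times\{0,1\}$. Write $\mu$ for the law of $X$ and $\eta(x)=\Pr[Y=1\mid X=x]$. We observe the *sample points* $X_1,\ldots,X_N$, where $N=N_n\ge n$, and the labels $Y_1,\ldots,Y_n$. A query $x$ is classified in three steps.

1. Compute the Fermat distances to the labeled points,
$$D(x,x')=\min\sum_{j=1}^r|z_j-z_{j-1}|^p .$$
The minimum is over all paths $z_0=x,z_1,\ldots,z_r=x'$ whose interior vertices are sample points.
2. Sort the labeled points as $X_{(1)},\ldots,X_{(n)}$ by $D(x,\cdot)$, breaking ties by index.
3. Let $\hat\eta_k(x)$ be the mean of the first $k$ labels and output $g_k(x)=\mathbf 1\{\hat\eta_k(x)>1/2\}$.

The rule is *fixed* if $k=k_n$ is deterministic. It is *globally tuned* if $k$ depends on the data, possibly including an independent validation sample. It is *locally tuned* if $k$ may also depend on $x$.

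Let $L(g)$ be the error probability of $g$ given the data and let $L^*$ be the Bayes risk. A rule is *consistent* if $\mathbb E L\to L^*$, and *universally consistent* if this holds for every $P$. The risk of the best constant classifier is
$$L^0=\min\{\Pr[Y=0],\Pr[Y=1]\}.$$

## 3 Statistical analysis with a common number of neighbors

### 3.1 Notation and prerequisites

Our positive results use a form of Stone's criterion. Let $S(X)$ be a set of at least $k_n$ labeled indices, chosen without using the labels. Let $\varphi_n(B)$ be the expected fraction of $i\in S(X)$ with $X_i\in B$. Consider the conditions

- **(S1)** $\max_{i\in S(X)}|X_i-X|\to0$ in probability.
- **(S2)** For every $\zeta>0$ there is $\zeta'>0$ such that $\mu(B)\le\zeta'$ implies $\limsup_n\varphi_n(B)\le\zeta$.

By Lemma A.1, under these conditions the majority vote over $S(X)$ satisfies
$$\limsup_n\mathbb E L-L^*\le\limsup_n k_n^{-1/2}. \tag{1}$$

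For the negative results, let $1<M\le\infty$. Denote by $\mathcal P_M$ the laws on $[0,1]^d\times\{0,1\}$ for which $Y$ is a function of $X$ and $X$ has a density at most $M$. All of them have $L^*=0$. The space $\mathcal P_M$ is complete in total variation. A property is *generic* if it holds on a countable intersection of dense open subsets. By Baire's theorem it then holds on a dense set, and in particular for some law with $L^0>0$.

Call $P\in\mathcal P_M$ *simple* if $\Pr[Y=1]\ne1/2$ and, on each cube of some dyadic grid, the label is constant and the density is a constant in $(0,M)$. Lemma A.2 reduces generic failure to the failure of small perturbations of simple laws.

When perturbing a simple law we use the following conventions.

- $A_y$ is the union of the cubes with label $y$. All our constructions produce strict majorities, so by symmetry we assume $\mu(A_1)>1/2$. Then $\mu(A_0)=L^0$.
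- We multiply all lengths by $N^{1/d}$, which preserves the order of neighbors. The domain now has volume $N$. The *intensity*, or expected number of sample points per unit volume, lies between two positive constants.
- We write $\omega=N/n$, and $K(B)$ for the number of labeled points in $B$.
- Constants $c,C>0$ may depend on $d$, $p$, the simple law and other fixed parameters.

Fix a small $\gamma>0$, and for large $t$ let
$$w(t)=t^{1/d-\gamma}.$$
To *flood* a cube at scale $t$, first divide it dyadically into equal *blocks* of volume in $[t,2^dt)$. Then divide each block according to the distance from its boundary:

- the *frame* lies at distance at most $w(t)$;
- the *moat* lies at distance between $w(t)$ and $2w(t)$;
- the *island* is the remaining cube.

Delete the mass in the moat and change the label of the frame to 1. The frame and the moat each occupy a fraction of the block between $ct^{-\gamma}$ and $Ct^{-\gamma}$.

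Since $d\ge2$, each point of a frame is joined within the frame to every vertex of its block, by a curve of length at most $C$ times the side of the block. The frames also contain all edges of the blocks. Hence any two points in the frames of a flooded cube are joined within those frames by a curve of length at most $C$ times the side of the cube.

### 3.2 Main result

**Theorem 1.** *Let $d\ge2$, $1<p<\infty$ and $N_n\ge n$.*

*(a) Let $1\le\ell_n\le n$ be such that $\ell_nN_n/n$ is unbounded. For every $1<M\le\infty$, a generic $P\in\mathcal P_M$ satisfies*
$$\limsup_{n\to\infty}\ \mathbb E\min_{\ell_n\le k\le n}L(g_k)=L^0 .$$

*(b) No fixed rule is universally consistent.*

*(c) A universally consistent globally tuned rule exists if and only if $N_n/n$ is bounded.*

*Proof.* In (a), the upper bound follows by taking $k=n$. The lower bound follows from Lemma 3 below and Lemma A.2.

For (b), if $k_n$ is unbounded, apply (a) with $\ell_n=k_n$. If $k_n\le k$ for all $n$, take $\eta\equiv2/3$. The rule then predicts 0 with probability at least $3^{-k}$, so it is inconsistent.

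For (c), if $N_n/n$ is unbounded, apply (a) with $\ell_n=1$. If it is bounded, choose $\hat k\le n$ to minimize the error on a validation sample of size $n$. Hoeffding's inequality and a union bound give
$$\mathbb EL(g_{\hat k})\le\min_k\mathbb EL(g_k)+O\big(\sqrt{\log n/n}\big).$$
The right side tends to $L^*$ by Lemma 4 below. ∎

**Remark 1.** Part (b) includes the case $N=n$, with no unlabeled data. Part (a) allows $k$ to be chosen by an oracle that knows both the sample and $P$.

**Remark 2.** The condition $d\ge2$ is necessary. On the line, any $k_n\to\infty$ with $k_n/n\to0$ is universally consistent, for every $N_n$. If $X$ is an atom of $\mu$, its neighbors are copies of it with probability tending to one. Almost every other point has positive mass arbitrarily close to it on both sides, which gives (S1). A neighbor is separated from the query by fewer than $k_n$ labeled points. Among $X,X_1,\ldots,X_n$, each point stands in this relation to at most $2k_n$ non-atoms. Exchangeability gives $\varphi_n(B)\le3\mu(B)+o(1)$, and hence (S2).

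We turn to the lemmas. The first is deterministic and describes the vote on an island.

**Lemma 1.** *Let $Q$ be a block with island $I$, an empty moat and a frame of width at least $w$. Let $\Sigma$ be a set containing the frame. Let $W$ be a set of sample points in $\Sigma$ that includes all those in the frame. Suppose that*

1. *all labels in $\Sigma$ are 1, and every sample point outside $\Sigma$ is at distance at least $w$ from $\Sigma$;*
2. *every point of the frame is within $w/2$ of a point of $W$;*
3. *$D(u,u')<(w/2)^p$ for all $u,u'\in W$.*

*Then $\hat\eta_k(x)>1/2$ for all $x\in I$ and all $k$ with $2K(I)<k<2K(W)$.*

*Proof.* Let $y$ be a sample point outside $I\cup\Sigma$. We claim that some $u\in W$ satisfies
$$D(x,y)\ge D(x,u)+(w/2)^p. \tag{2}$$
Let $z\to z'$ be the first step that leaves $I$ on a shortest path from $x$ to $y$. Since the moat is empty, $z'$ is either in the frame or outside $Q$.

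If $z'$ is in the frame, take $u=z'$. The rest of the path must leave $\Sigma$, at a cost of at least $w^p$.

If $z'$ is outside $Q$, the segment from $z$ to $z'$ crosses the inner boundary of the frame at a point $v$ with $|v-z'|\ge w$. Take $u\in W$ within $w/2$ of $v$. Then $|z-z'|\ge|z-u|+w/2$, and so $|z-z'|^p\ge|z-u|^p+(w/2)^p$. This proves (2).

By (2) and the third assumption, $y$ is strictly farther from $x$ than every point of $W$. Now consider the $k$ nearest labeled points. If they all lie in $I\cup\Sigma$, at most $K(I)<k/2$ of them have label 0. Otherwise they include all $K(W)>k/2$ labeled points of $W$. ∎

To verify the assumptions of Lemma 1, fix $1<\lambda<p$ and take $\gamma$ so small that
$$\lambda/d+(2p-1)\gamma<p/d. \tag{3}$$
This implies $2\gamma<1/d$. Call $\Sigma$ a *sea of scale $t$* if

- it is a union of boxes with all sides at least $w(t)$, on which the intensity is at least $c$;
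- it lies in a cube of volume at most $2^dt^\lambda$;
- any two of its points are joined within it by a curve of length at most $Ct^{\lambda/d}$.

**Lemma 2.** *Let $W$ be the set of sample points in a sea $\Sigma$ of scale $t$, with $t$ sufficiently large. With probability at least $1-Ct^{-\gamma}$, every point of $\Sigma$ is within $w(t)/2$ of $W$, and $D(u,u')<(w(t)/2)^p$ for all $u,u'\in W$.*

*Proof.* Let $s=t^\gamma=o(w(t))$. By Lemma A.3(b), every point of $\Sigma$ is within $s$ of $W$, except with probability $Ct^\lambda e^{-cs^d}\le Ct^{-\gamma}$. On this event Lemma A.3(a) gives
$$D(u,u')\le Ct^{\lambda/d+\gamma(p-1)}.$$
By (3), this is $o(w(t)^p)$. ∎

A single flooding defeats one range of values of $k$. Nested floodings defeat consecutive ranges, with gaps between them. We use different scales in different parts of the space, so that each $k$ falls in a gap only on a small part.

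**Lemma 3.** *Let $P\in\mathcal P_M$ be simple and let $\zeta>0$. Along any subsequence on which $m:=\ell_n\omega\to\infty$, there are laws $P_n\to P$ in $\mathcal P_M$ under which*
$$\mathbb E\min_{\ell_n\le k\le n}L(g_k)\ge L^0(P)-\zeta-o(1).$$

*Proof.* **Construction.** Let $J\ge1/\zeta$ be a power of $2^d$. Split each grid cube of $A_0$ into $J$ equal cubes, colored $1,\ldots,J$. Fix $1<\lambda<\min\{2,p\}$ and let $\theta=\lambda^{-1/J}$. Choose $\gamma$ satisfying (3) and
$$\theta(1+\gamma)<1-2\gamma. \tag{4}$$

Let $t_i=N^{\theta^i}$, so that $t_i=t_{i+J}^\lambda$. Let $i_*$ be the last index with $t_i\ge m^{1/4}$. Since $m\le N$, we have $i_*\ge J$. Moreover,
$$t_i\le m^{1/2}\quad\text{for } i>i_*-J,\qquad\qquad \sum_{i=1}^{i_*}t_i^{-\gamma}\to0. \tag{5}$$
The second statement follows from $t_{i_*-j}\ge t_{i_*}^{\,1+j(1-\theta)}$ and $t_{i_*}\to\infty$.

Flood each cube of color $r$ at scale $t_r$. Flood each resulting island at scale $t_{r+J}$, and continue as long as the index is at most $i_*$. Renormalize to obtain $P_n$. By (5), the mass deleted or relabeled tends to zero. Thus $P_n\to P$, and $P_n\in\mathcal P_M$ for large $n$. The final islands have label 0 and total mass $L^0(P)-o(1)$.

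**The seas around a query.** Fix a point $x$ in a final island of color $r$. It lies in nested islands $I_i$, for $i=r,r+J,\ldots$.

Let $\Sigma_r$ be the union of $A_1$ and the frames from the first flooding of all colored cubes. This is a sea of scale $t_J$, because $N=t_J^\lambda$ and it contains the edges of all grid cubes, colored cubes and first-level blocks. For $i>J$, let $\Sigma_i$ be the union of the frames produced by flooding $I_{i-J}$. This is a sea of scale $t_i$.

Each of these seas has label 1. It is separated from the rest of the support by moats of width at least $w(t)$, where $t$ is its scale. Hence the first assumption of Lemma 1 holds.

Let $E_x$ be the event that the following hold for every $i$ in the chain:

1. The conclusion of Lemma 2 holds for $\Sigma_i$.
2. $2K(I_i)<t_i^{1+\gamma}/\omega$.
3. If $i=r$, then $K(\Sigma_i)>n/2$.
4. If $i>J$ and $t_{i-J}^{1-2\gamma}\ge m$, then $K(\Sigma_i)\ge t_{i-J}^{1-2\gamma}/\omega$.

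The first fails with probability at most $Ct_i^{-\gamma}$. So does the second, by Markov's inequality and $\mathbb EK(I_i)\le Ct_i/\omega$. The third fails with probability $o(1)$, since $\mu(A_1)>1/2$. In the fourth, the binomial variable $K(\Sigma_i)$ has mean at least
$$c\,t_i^{-\gamma}t_{i-J}/\omega\ \ge\ c\,t_{i-J}^{\gamma}\cdot t_{i-J}^{1-2\gamma}/\omega .$$
The last factor is at least $m/\omega\ge1$, so Chebyshev's inequality bounds the failure probability by $Ct_{i-J}^{-\gamma}$. Summing with (5) gives $\Pr[E_x]\to1$, uniformly in $x$.

**The vote.** By (4), the intervals $G_i=(t_i^{1-2\gamma},t_i^{1+\gamma})$ are pairwise disjoint. Suppose that $E_x$ holds, that $k\ge\ell_n$, and that $k\omega$ lies in no $G_i$ with $i\equiv r\pmod J$.

Let $i$ be the first index in the chain with $t_i^{1+\gamma}\le k\omega$. It exists by (5), since $k\omega\ge m$. Then $k>2K(I_i)$. If $i=r$, we have $k\le n<2K(\Sigma_i)$. Otherwise $k\omega$ is less than $t_{i-J}^{1+\gamma}$ and lies outside $G_{i-J}$. This gives $m\le k\omega\le t_{i-J}^{1-2\gamma}$, and so $k\le K(\Sigma_i)$. In both cases Lemma 1 shows that $g_k$ misclassifies $x$.

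For each $k$, at most one color has an interval containing $k\omega$. Each color has mass at most $1/J+o(1)$. Writing $\mu_n$ for the marginal of $P_n$, we obtain
$$\min_{k\ge\ell_n}L(g_k)\ \ge\ \mu_n\{x\text{ in a final island}:E_x\text{ holds}\}-1/J-o(1).$$
Taking expectations completes the proof. ∎

The last lemma uses the fact that being a near neighbor is inherited along shortest paths. Versions of this fact underlie the search algorithms of Moscovich et al. (2017, Lemma B.1) and McKenzie and Damelin (2019). We combine it with Stone's cone argument.

**Lemma 4.** *If $N_n\le An$, then for every $P$ and every fixed $k$,*
$$\limsup_n\mathbb EL(g_k)\le L^*+k^{-1/2}.$$

*Proof.* Order all $N$ sample points by $D(X,\cdot)$, breaking ties uniformly at random. By exchangeability, the labeled positions form a uniformly random $n$-subset. The $k$th labeled position has mean $k(N+1)/(n+1)\le kA$. Fix an integer $H$. With probability at least $1-kA/H$, fewer than $H$ sample points are strictly closer to $X$ than $X_{(k)}$. Call this event $E$.

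On $E$, a shortest path through distinct locations from $X$ to $X_{(i)}$, for $i\le k$, has at most $H$ steps. Let $\rho_k$ be the Euclidean distance from $X$ to its $k$th Euclidean nearest labeled point. Then $D(X,X_{(k)})\le\rho_k^p$, so $|X_{(i)}-X|\le H\rho_k$. Since $\rho_k\to0$ almost surely and $H$ is arbitrary, (S1) follows.

For (S2), put $X_0=X$ and let $Z$ be the set of distinct locations among $X_0,\ldots,X_N$. Draw an arc $z\to z'$ between distinct locations if the open ball with center $z$ and radius $|z-z'|$ contains at most $H$ elements of $Z$. On $E$, each step of the paths above is an arc. Indeed, any sample point in this ball is strictly closer to $X$ under $D$ than $z'$ is.

Cover $\mathbb R^d$ by $c_d$ cones with apex $z'$ and angular diameter less than $\pi/3$. Consider the tails of the arcs into $z'$ that lie in one cone. The open ball of the farthest tail contains all of them. Hence $z'$ has in-degree at most $c_dH$. It follows that each location can be reached in at most $H$ steps from at most
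$$\Gamma=\sum_{j=0}^H(c_dH)^j$$
locations.

The digraph is a symmetric function of $X_0,\ldots,X_N$, and those points that are not atoms of $\mu$ are almost surely distinct. By exchangeability, the probability that $X_0$ is a non-atom and reaches a location in $B$ within $H$ steps is at most $\Gamma\mu(B)$. If $X_0$ is an atom, its $k$ neighbors coincide with it with probability tending to one. Therefore
$$\limsup_n\varphi_n(B)\le kA/H+(\Gamma+1)\mu(B).$$
Choosing first $H$ and then $\zeta'$ gives (S2). The lemma follows from (1). ∎

## 4 Choosing the number of neighbors for each query

In Lemma 3, different queries may have different successful values of $k$. A locally tuned rule could try to find them. Algorithm 1 does so without using the labels, by growing a ball until its population stops increasing rapidly. Selecting doubling balls is a standard device in the analysis of non-doubling measures (Tolsa, 2001).

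Write $K(x,r)=\#\{i\le n:D(x,X_i)\le r\}$ and $k_n=\lceil\log n\rceil$.

> **Algorithm 1: The doubling rule**
>
> **Input:** A query $x$ and a parameter $\delta>0$. Let $\Lambda=2^{1/\delta}$.
>
> 1. Set $r\leftarrow D(x,X_{(k_n)})$.
> 2. While $1+K(x,2r)>\Lambda\,(1+K(x,r))$, set $r\leftarrow2r$.
> 3. Output $g_k(x)$ with $k=K(x,r)$.

Each doubling multiplies $1+K(x,r)$ by more than $\Lambda$. The final radius therefore satisfies
$$\hat r(x)\le(n+1)^\delta\,D(x,X_{(k_n)}). \tag{6}$$

**Theorem 2.** *Let $d\ge2$, $1<p<\infty$ and $\alpha=p/(d(p-1))$.*

*(a) Suppose $N_n\le n^a$ for large $n$, and let $\delta$ be sufficiently small in terms of $a,d,p$. If $a<\alpha$, Algorithm 1 is universally consistent. If $a<d\alpha$, it is consistent whenever $X$ has a bounded density.*

*(b) Suppose that along a subsequence $N_n/n\to\infty$ and $N_n\ge n^a$. If $a>\alpha$, a generic $P\in\mathcal P_\infty$ satisfies*
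$$\limsup_{n\to\infty}\ \Pr\big[\,|\hat\eta_k(X)-Y|>1/2\ \text{ for all }1\le k\le n\,\big]=L^0. \tag{7}$$
*If $a>d\alpha$, the same holds for a generic $P\in\mathcal P_M$, for every $M>1$. When (7) holds and $L^0>0$, no locally tuned rule is consistent.*

*Proof.* Lemmas 5 and 6 below verify (S2) and (S1), so (a) follows from (1). In (7), the upper bound follows from $k=n$. The lower bound follows from Lemma 7 below and Lemma A.2. ∎

**Remark 3.** If $p>d/(d-1)$, then $\alpha<1$ and we may take $a=1$ in (b). Together with Theorem 1, this shows that a universally consistent locally tuned rule exists if and only if $N=O(n)$. This covers $p=2$ in every dimension $d\ge3$. In the other cases, Theorem 2 identifies the critical exponent, but it does not settle the behavior at that exponent.

**Remark 4.** A weighted average of the labels, with nonnegative weights that are nonincreasing in the neighbor rank, is a convex combination of $\hat\eta_1,\ldots,\hat\eta_n$. Hence (7) also rules out such weighted kNN rules, and kernel rules with a nonincreasing kernel, however they are tuned.

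**Lemma 5.** *For every $P$, $n$ and $N$, the neighbors selected by Algorithm 1 satisfy $\varphi_n(B)\le3\sqrt{\Lambda\mu(B)}$.*

*Proof.* We may assume $\mu(B)>0$. Put $X_0=X$, and let $\tilde D$ be the Fermat distance computed through all of $X_0,\ldots,X_N$. It satisfies the triangle inequality on these points.

For $0\le j\le n$, run the algorithm with $X_j$ as the query and the other points as the sample. A shortest path need not revisit its starting point, so the distances used are $\tilde D(X_j,\cdot)$. Let $r_j$ be the final radius and set
$$S_j=\{0\le i\le n:\tilde D(X_j,X_i)\le r_j\}.$$
By the stopping rule, at most $\Lambda|S_j|$ of these $n+1$ points lie within $2r_j$ of $X_j$.

Call $j$ *bad* if more than $\xi|S_j|$ indices $i\in S_j$ have $X_i\in B$. Go through the bad indices in decreasing order of radius, keeping $j$ whenever $S_j$ is disjoint from the sets already kept. Every bad point lies within $2r_j$ of some kept $X_j$. Hence
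$$\#\{\text{bad indices}\}\le\Lambda\sum_{j\text{ kept}}|S_j|\le\frac\Lambda\xi\,\#\{0\le i\le n:X_i\in B\}.$$
By exchangeability, $0$ is bad with probability at most $\Lambda\mu(B)/\xi$. If it is not bad, at most a fraction $2\xi$ of the points indexed by $S_0\setminus\{0\}$ lie in $B$. Take $\xi=\sqrt{\Lambda\mu(B)}$. ∎

**Lemma 6.** *In both cases of Theorem 2(a), the neighbors selected by Algorithm 1 satisfy (S1).*

*Proof.* We first check that for every $\mu$,
$$\rho_{k_n}=O_P\big((k_n/n)^{1/d}\big). \tag{8}$$
Take a cube of mass at least $1-\zeta$ and divide it into $\lfloor(\zeta n/(2k_n))^{1/d}\rfloor^d$ equal cells. Cells of mass less than $2k_n/n$ have total mass at most $\zeta$. Any other cell contains at least $k_n$ labeled points with probability $1-O(1/k_n)$. This proves (8). Since $D(X,X_{(k_n)})\le\rho_{k_n}^p$, Eq. (6) gives
$$\hat r(X)=O_P\big(n^{\delta-p/d}(\log n)^{p/d}\big).$$

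Fix $\xi>0$ and consider a sample point with $|X_i-X|\ge\xi$. A shortest path to it has at most $N$ edges, so Hölder's inequality gives $D(X,X_i)\ge\xi^pN^{1-p}$. This exceeds $\hat r(X)$ with probability tending to one if $\delta<p/d-a(p-1)$. Such a $\delta>0$ exists when $a<\alpha$.

Now suppose the density is at most $M<\infty$. Consider a grid of side $h=N^{-1/d}$ and let $j=\lceil\log N\rceil$. The probability that some cell contains $j$ sample points is at most
$$\sum_Q\frac{(N\mu(Q))^j}{j!}\le\frac{NM^{j-1}}{j!}\to0.$$
Assume no cell does, and let $T=3^dj$. Any $T$ consecutive edges of a path with distinct vertices include one of length at least $h/T$. Otherwise $T$ sample points would lie in $3^d$ cells.

A path from $X$ to $X_i$ with fewer than $T$ edges costs at least $(\xi/T)^p$. Any other path can be divided into consecutive groups of between $T$ and $2T$ edges. The longest edge of a group of total length $R$ costs at least $(h/T)^{p-1}R/(2T)$. Therefore
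$$D(X,X_i)\ge\min\Big\{\frac{\xi^p}{T^p},\frac{\xi h^{p-1}}{2T^p}\Big\}=N^{-(p-1)/d-o(1)}.$$
It now suffices that $\delta<(p-a(p-1))/d$. Such a $\delta>0$ exists when $a<d\alpha$. ∎

For the converse we make the islands so small that they typically contain no labels. Unbounded densities also allow us to shorten the distances across the sea by adding a hierarchy of roads. The hierarchy resembles the dyadic networks of branched transport (Xia, 2003).

**Lemma 7.** *Consider either case of Theorem 2(b), and let $P$ be a simple law in the corresponding space. Along the given subsequence there are laws $P_n\to P$ in that space under which the probability in (7) is at least $L^0(P)-o(1)$.*

*Proof.* In both cases we flood every grid cube of $A_0$ once, at a scale $t\to\infty$ with $t=o(\omega)$. Let $\Sigma$ be the union of $A_1$ and the frames. The islands have label 0 and total mass $L^0(P)-o(1)$.

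Each island $I$ has $\mathbb EK(I)\le Ct/\omega\to0$. It thus suffices to find a set $W$ that, for each given island, satisfies the assumptions of Lemma 1 and $K(W)>n/2$ with probability tending to one uniformly.

**The case $a>d\alpha$.** Here $1-1/a>1/p$, so we can choose $1<\lambda<p$ with $1/\lambda<1-1/a$. Take $\gamma$ as in (3) and $t=N^{1/\lambda}$. Since $\omega\ge N^{1-1/a}$, we have $t=o(\omega)$. The renormalized laws tend to $P$ and eventually lie in $\mathcal P_M$.

The set $\Sigma$ is a sea of scale $t$. Let $W$ consist of all its sample points. Lemma 2 and $\mu(A_1)>1/2$ give the required properties.

**The case $a>\alpha$ and $M=\infty$.** Take $t=\omega^{1-\gamma}$, where $\gamma>0$ will be chosen small. Let $v_j=2^{-jd}N$ be the volume of a dyadic cube of level $j$. Let $j_*$ be the level of the blocks, so that $t\le v_{j_*}<2^dt$.

For each $1\le j\le j_*$, add mass $v_j^{-\gamma}$ with label 1, spread uniformly over the points of the domain within $1/N$ of an edge of a level-$j$ cube. These sets lie in $\Sigma$. The added mass is at most $Ct^{-\gamma}$, so the renormalized laws lie in $\mathcal P_\infty$ and tend to $P$.

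Put $s_j=v_j^{1/d-1+2\gamma}$, so that $1/N\ll s_j\le v_j^{1/d}$. The level-$j$ edges have total length at most $CNv_j^{1/d-1}$. A ball of radius $s_j/2$ centered on one of them therefore contains, in expectation, at least
$$c\,Nv_j^{-\gamma}\,\frac{s_j}{Nv_j^{1/d-1}}=c\,v_j^\gamma$$
sample points. Apply this at points spaced $s_j/2$ apart along a given curve of at most $d$ such edges. Every point of the curve is then within $s_j$ of a sample point, except with probability $Cv_je^{-cv_j^\gamma}\le Cv_j^{-\gamma}$.

Let $Q$ be any cube of level $j_*$, in $A_0$ or in $A_1$. Let $q_j$ be the lowest corner of the level-$j$ cube containing $Q$, so that $q_0=0$. Join $q_j$ to $q_{j-1}$ by at most $d$ edges of level $j$. Let $E_Q$ be the event that

- for every $j$, each point of the $j$th curve is within $s_j$ of a sample point;
- each point of $Q\cap\Sigma$ is within $t^\gamma$ of a sample point in $Q\cap\Sigma$.

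The preceding estimate and Lemma A.3(b) give $\Pr[E_Q^c]\le Ct^{-\gamma}$.

Let $z_*$ be the sample point nearest the origin. On $E_Q$, apply Lemma A.3(a) from a sample point $u\in Q\cap\Sigma$ to $q_{j_*}$, and then along each curve. This gives
$$D(u,z_*)\le Ct^{1/d+\gamma(p-1)}+C\sum_{j=1}^{j_*}v_j^{\,\beta+2\gamma(p-1)},\qquad \beta=\frac pd-(p-1). \tag{9}$$

For small $\gamma$, the right side is $o(w(t)^p)=o(t^{p/d-\gamma p})$. For the first term this follows from $p>1$. If $\beta<0$, the sum is bounded once $\gamma$ is small. If $\beta\ge0$, the sum is $O(N^{\beta+2\gamma(p-1)})$. In that case $a>\alpha\ge1$, and
$$t\ge N^{(1-\gamma)(1-1/a)},\qquad \Big(1-\frac1a\Big)\frac pd>\beta .$$
The last inequality is exactly the condition $a>\alpha$. Being strict, it gives the claim for small $\gamma$.

Let $W$ consist of the sample points of $\Sigma$ that lie in cubes $Q$ for which $E_Q$ holds. By (9), its $D$-diameter is less than $(w(t)/2)^p$ for large $n$. Thus Lemma 1 applies to the island of $Q$ whenever $E_Q$ holds.

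Finally, adding sample points preserves $E_Q$, and our bound on its failure probability also holds with $N-1$ points. Conditioning on a labeled point in $A_1$ shows that it is missing from $W$ with probability at most $Ct^{-\gamma}$. Markov's inequality and $\mu(A_1)>1/2$ now give $K(W)>n/2$ with probability tending to one. ∎

### 4.1 Notes on arbitrary amounts of unlabeled data

Lemma 5 holds for every $N$ and does not use the form of the edge costs. The restriction on $N$ arises only because long paths can become too cheap. A floor on the cost per unit length removes it.

**Theorem 3.** *Let $0<b<\alpha$ and $h=n^{-b}$, and give an edge of length $r$ the cost $r\max\{r,h\}^{p-1}$. If $0<\delta<\min\{1/d,\ p/d-b(p-1)\}$, then Algorithm 1 with the resulting path distance is universally consistent for every sequence $N_n\ge n$.*

*Proof.* Lemma 5 gives (S2). Every path from $X$ to $X_i$ costs at least $h^{p-1}|X-X_i|$. The initial radius is at most $\rho_{k_n}\max\{\rho_{k_n},h\}^{p-1}$. By (6), every selected neighbor satisfies
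$$|X_i-X|\le(n+1)^\delta\max\{\rho_{k_n},\ \rho_{k_n}^p/h^{p-1}\}.$$
By (8), this tends to zero in probability. Hence (S1) holds and (1) applies. ∎

## Supplementary Material

### A Auxiliary lemmas

The first lemma is a variant of the argument of Stone (1977).

**Lemma A.1.** *Conditions (S1) and (S2) imply (1).*

*Proof.* Let $\hat\eta$ be the mean label over $S(X)$. The excess risk is at most $2\,\mathbb E|\hat\eta-\eta(X)|$ (Devroye et al., 1996, Theorem 2.2). Given the features, the labels are independent with variances at most $1/4$. Hence
$$\mathbb E|\hat\eta-\eta(X)|\le\frac1{2\sqrt{k_n}}+\mathbb E\frac1{|S(X)|}\sum_{i\in S(X)}|\eta(X_i)-\eta(X)|.$$
Fix $\zeta>0$. By Lusin's theorem, $\eta$ is uniformly continuous on a compact set $F$ with $\mu(F^c)\le\min\{\zeta,\zeta'\}$. By (S1), the terms with $X,X_i\in F$ contribute $o(1)$. The other terms contribute at most $\mu(F^c)+\varphi_n(F^c)\le2\zeta+o(1)$. Let $\zeta\to0$. ∎

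**Lemma A.2.** *Let $F_n(P)$ be the expectation in Theorem 1(a) or the probability in (7). Suppose that for every simple $P\in\mathcal P_M$ and every $\zeta>0$ there are, along a subsequence, laws $P_n\to P$ in $\mathcal P_M$ with $F_n(P_n)\ge L^0(P)-\zeta-o(1)$. Then $\limsup_nF_n(P)\ge L^0(P)$ for a generic $P\in\mathcal P_M$.*

*Proof.* Identify a law with the densities $(f_0,f_1)$ of its restrictions to the two labels. The conditions $f_y\ge0$, $f_0f_1=0$, $f_0+f_1\le M$ and $\int(f_0+f_1)=1$ define a closed subset of $L^1\times L^1$. Thus $\mathcal P_M$ is complete.

Simple laws are dense. To see this, average $f_0+f_1$ over a fine dyadic grid and give each cube its majority label. These laws converge to $P$, because the dyadic averages of $f_0$ and $f_1$ converge in $L^1$ and $f_0f_1=0$. Next, mix the density with a small multiple of the uniform density, keeping the labels. Its values then lie in $(0,M)$. If the classes have equal mass, change the label on one small dyadic cube.

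The classifiers do not depend on $P$, so $F_n$ is $(N_n+1)$-Lipschitz in total variation. The function $L^0$ is also continuous. Hence
$$U_j=\bigcup_{n\ge j}\{P:F_n(P)>L^0(P)-1/j\}$$
is open. By assumption its closure contains every simple law, so it is dense. The conclusion holds on $\bigcap_jU_j$. ∎

For a point $v$, let $[v]$ be its Euclidean nearest sample point.

**Lemma A.3.** *(a) Suppose a curve from $u$ to $v$ has length at most $R$, and each of its points is within $s\le R$ of a sample point. Then $D([u],[v])\le2\cdot3^pRs^{p-1}$.*

*(b) Let $\Sigma$ be a union of boxes with all sides at least $s\ge1$, contained in a cube of volume $V$. Suppose the intensity on $\Sigma$ is bounded below by a positive constant. With probability at least $1-CVe^{-cs^d}$, every point of $\Sigma$ is within $s$ of a sample point in $\Sigma$.*

*Proof.* (a) Cut the curve into at most $2R/s$ arcs of length at most $s$. Replace each endpoint by its nearest sample point. Every step of the resulting path has length at most $3s$.

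(b) A maximal $s/2$-separated subset of $\Sigma$ has at most $CV$ points. The ball of radius $s/2$ around each of them meets $\Sigma$ in volume at least $cs^d$. This intersection contains no sample point with probability at most $e^{-cs^d}$. A union bound completes the proof. ∎
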